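# Two-Variable Complex Markov Logic Networks: Domination by Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the expressivity of two-variable Markov logic networks (MLNs) with complex weights and hidden predicates. The vocabulary is fixed and consists of unary and binary predicates, and the weighted formulas have no quantifiers or constants. On a domain of size $n$, we show that every distribution defined by such a network is pointwise at most $\exp(O(n\log^2 n))$ times one fixed mixture of *block models*, whatever the weights and the number of components. This exponent is optimal up to the logarithmic factors. Consequently, on a scale of order $n^2$, complex weights improve the log-likelihood of any database by only $O(n\log^2 n)$ over real-weighted two-variable MLNs with a bounded number of additional hidden predicates. The bound extends to cardinality constraints, to hard $\forall\exists$ constraints and, with ordered block models, to a built-in linear order. With one more logarithmic factor it extends to arbitrary constraints on relations with $O(n)$ true atoms.

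## 1 INTRODUCTION

Markov logic networks [17] describe distributions on relational structures by weighted first-order formulas. When every formula has at most two variables, the partition function can be computed in time polynomial in the domain size $n$ [20]. Several of the main extensions of this *liftable* fragment rely on cancellation. Negative weights on auxiliary predicates remove existential quantifiers [21]. Kuželka [10] introduced *complex MLNs* ($\mathbb C$-MLNs), which use the same inference algorithms and can realize every distribution of the vector of formula counts. Closely related techniques handle counting quantifiers [11].

The motivation in [10] is to represent as many distributions as possible without losing liftability. Its expressivity theorem concerns count vectors. It leaves open what distributions on *possible worlds* arise when complex weights are combined with hidden predicates.

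For real weights the answer is simple. Once the atoms that mention a single element are fixed, different pairs of elements are independent, so the distribution is a mixture of block models. For complex weights, the same conditioning produces exponentially many terms, and these can be arbitrarily larger than their sum. One might hope that they cancel to something very different from a block model, such as a random linear order.

We show that this cannot happen. Consider quantifier-free, constant-free two-variable formulas over unary and binary predicates, and let $q$ be the number of cells (types of single elements). There is a mixture $B_{q^2}$ of block models with $q^2$ blocks such that every distribution $p$ defined by a $\mathbb C$-MLN with hidden predicates satisfies

$$p(\omega)\le e^{O(n\ln^2 n)}\,B_{q^2}(\omega)\qquad\text{for every world }\omega .$$

Neither the mixture nor the constant depends on the formulas, the weights or the number of components. For Kullback–Leibler divergence, $q$ blocks suffice for the bound $O(n\ln^2 n)$. An example shows that $\Omega(n)$ is unavoidable with any fixed number of blocks. It also follows that changing $O(n^{3/2}\ln n)$ atoms, in expectation, turns a sample from $p$ into a sample from a mixture of $q$-block models.

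The proof covers cardinality constraints and hard $\forall\exists$ constraints. At the cost of one more logarithm, it covers every constraint on relations with $O(n)$ true atoms, including function and tree axioms. We also prove a version for a built-in linear order. Other axioms on dense relations, such as acyclicity, are not covered.

## 2 BACKGROUND

This section fixes notation and states the classical results that we use.

### 2.1 CELLS AND 2-TABLES

The domain is $\Delta=\{1,\dots,n\}$ with $n\ge3$. Predicates are unary or binary, and each is either *observed* or *hidden*. A *full world* interprets all predicates, and a *world* interprets the observed ones.

The *cell* of an element $u$ lists the truth values of the atoms that mention only $u$. Its *observed cell* is the restriction to observed predicates.

A *dyad* is a set of two elements. There are $M=\binom n2$ dyads. The dyad $\{u,v\}$ has two *slots*, $(u,v)$ and $(v,u)$, and we write $a^*$ for the reverse of a slot $a$. The *2-table* of $(u,v)$ lists the truth values of $R(u,v)$ and $R(v,u)$ for all observed binary $R$. Let $\Sigma$ be the set of 2-tables and let $m=|\Sigma|$. If $a$ has 2-table $s$, we write $s^*$ for the 2-table of $a^*$.

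### 2.2 COMPLEX MLNS

Let $\Psi$ be a list of formulas. For a full world $\omega'$, the vector $\mathbf N(\Psi,\omega')$ gives the number of true groundings of each formula. A $\mathbb C$-MLN [10] assigns to $\omega'$ the value

$$\frac1Z\sum_j\exp\langle\mathbf w_j,\mathbf N(\Psi,\omega')\rangle ,$$

where there is one complex vector $\mathbf w_j$ for each *component* and $Z$ makes the values sum to one. The value of a world is the sum over the full worlds that extend it. We require only these sums to be nonnegative.

### 2.3 BLOCK MODELS

An *$r$-block model* $P$ consists of a map $\tau:\Delta\to\{1,\dots,r\}$, an observed cell for each block, and distributions $\theta_{ij}$ on $\Sigma$ with $\theta_{ji}(s^*)=\theta_{ij}(s)$. Every element receives the observed cell of its block. The 2-tables of the slots $(u,v)$ with $u<v$ are drawn independently from $\theta_{\tau(u)\tau(v)}$. We write

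$$\ell_r(\omega)=\max_P\ln P(\omega),$$

where the maximum is over $r$-block models.

If the blocks $\tau(u)$ are drawn i.i.d., we get a *stochastic block model*. This is a real-weighted two-variable MLN with hidden unary predicates for the blocks, and with hard constraints for zero probabilities. Taking uniform block probabilities shows that, for each $\omega$, some such MLN has log-likelihood at least $\ell_r(\omega)-n\ln r$.

Let $\mathcal B_r$ be the set of $r$-block models whose parameters are fractions with denominators at most $n^2+m$, and let $B_r$ be their uniform mixture. For fixed $\tau$, the likelihood is maximized by the empirical frequencies of 2-tables between blocks. So $\ell_r(\omega)$ is attained in $\mathcal B_r$. For fixed $r$ we have $|\mathcal B_r|=e^{O(n)}$, and hence

$$B_r(\omega)\le e^{\ell_r(\omega)}\le e^{O(n)}B_r(\omega).\tag{1}$$

### 2.4 THREE CLASSICAL RESULTS

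*Size of a type class* [4, Chapter 11]. For nonnegative integers $c_s$, $s\in\Sigma$, with sum $c\geq 1$,

$$\frac{\prod_s c_s!}{c!}\le(c+1)^m\prod_s\Big(\frac{c_s}{c}\Big)^{c_s}.\tag{2}$$

*Marton's inequality* [16]. Let $P$ be a product distribution on $\Sigma^M$ and let $\mu$ be any distribution on $\Sigma^M$. They have a coupling whose expected Hamming distance is at most $\sqrt{M\cdot\mathrm{KL}(\mu\|P)}$.

*The Gallai–Milgram theorem* [6]. If a finite directed graph has no independent set of size $q+1$, its vertices can be partitioned into at most $q$ directed paths.

## 3 EXPRESSIVITY WITH HIDDEN PREDICATES

We first show that complex weights do add something. We then define the class of models to which the upper bounds apply.

### 3.1 A MOTIVATING EXAMPLE

Let $R$ be observed and $H$ hidden, and give the single formula $H(x)\wedge R(x,y)$ the weight $\pi i$. Summing out $H$ leaves a factor $1+(-1)^{\mathrm{outdeg}(u)}$ for each element $u$, where loops count towards the out-degree. The resulting distribution $p_{\rm even}$ is uniform on the worlds in which all out-degrees are even.

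**Proposition 1.** *Fix $r$. For all sufficiently large $n$, every mixture $B$ of $r$-block models satisfies $\mathrm{KL}(p_{\rm even}\|B)\ge n/200$.*

*Proof.* Call a world *typical* if, for all maps $\tau:\Delta\to\{1,\dots,r\}$ and $s:\{1,\dots,r\}^2\to\Sigma$, fewer than $0.3M$ slots $(u,v)$ with $u<v$ have 2-table $s(\tau(u),\tau(v))$. Let $A$ be the set of typical worlds with even out-degrees. Under $p_{\rm even}$ the loops correct the parities, so the 2-tables are independent and uniform on four values. Hoeffding's inequality and a union bound give $p_{\rm even}(A)=1-o(1)$.

Let $P$ be an $r$-block model. Call a dyad *undecided* if none of its 2-tables has probability above $1/2$. Suppose that there are at least $n/100$ disjoint undecided dyads. Once all other atoms are fixed, the parity conditions determine their 2-tables. Hence $P(A)\le2^{-n/100}$.

Otherwise, a set of fewer than $n/50$ elements meets every undecided dyad. Then at least $0.95M$ dyads independently take their most likely 2-table with probability above $1/2$. A typical world has probability $e^{-\Omega(n^2)}$ of occurring, by Hoeffding's inequality.

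Thus $B(A)\le2^{-n/100}$ for large $n$. The claim follows from $\mathrm{KL}(p_{\rm even}\|B)\ge p_{\rm even}(A)\ln(1/B(A))-\ln2$. ∎

### 3.2 THE CLASS OF MODELS

**Definition 1.** A *$(q,k)$-model* is a probability distribution on worlds of the form

$$p(\omega)=\sum_{\omega'\in\Omega':\ \omega'\text{ extends }\omega}h\big(\mathbf N(\Psi,\omega')\big),\tag{3}$$

with the following ingredients.

1. $\Psi$ is a list of quantifier-free, constant-free formulas with at most two variables. Equality is allowed.
2. $h$ is an arbitrary complex-valued function.
3. Some binary predicates, possibly none, are designated *sparse*. Membership in the set $\Omega'$ of full worlds depends only on the cells of the elements and the interpretation of the sparse predicates.
4. The full worlds in $\Omega'$ use only cells from a fixed list of $q$ cells. In each of them, at most $k$ dyads carry a true atom of a sparse predicate.

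A $\mathbb C$-MLN whose formulas satisfy item 1 is a $(q,0)$-model, where $q$ is the total number of cells. Hard $\forall x\forall y$ constraints and cardinality constraints are expressed by zeros of $h$.

A hard constraint $\forall x\exists y\,\varphi(x,y)$ with $\varphi$ quantifier-free also fits with $k=0$. Following [21], add a hidden predicate $H$ of weight $\pi i$ and the hard constraint $H(x)\Rightarrow\neg\varphi(x,y)$. Each element $u$ then contributes the factor $1-\mathbb 1[\forall y\,\neg\varphi(u,y)]$.

Constraints $\forall x\exists^{=j}y\,R(x,y)$ with fixed $j$ [11], tree axioms [19] and successor axioms fit with $k=O(n)$. Any fixed number of them may be combined, on observed or hidden predicates.

From now on we write

$$D=n+k\ln n,\qquad L=\ln(M+m)=O(\ln n).$$

Constants in $O(\cdot)$ depend only on $q$ and the observed vocabulary. All other ingredients of the model may vary with $n$.

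## 4 $\mathbb C$-MLNS ARE DOMINATED BY BLOCK MODELS

In this section we bound $p(\omega)$ by the likelihood of $\omega$ under block models. The idea is to shuffle the 2-tables of $\omega$, one swap at a time. If no swap changed $p$, then $p(\omega)$ would be at most the reciprocal of the number of shuffled worlds. We use only swaps that preserve a constant fraction of the terms in a decomposition of $p$. The error made by a swap is then a function of the same kind with fewer terms, and we treat it recursively. The magnitudes of the individual terms never enter the argument.

Fix a $(q,k)$-model $p$ and a world $\omega$ with $p(\omega)>0$.

### 4.1 SWAPS AND PATTERNS

A *configuration* is a map $y$ from slots to $\Sigma$ with $y(a^*)=y(a)^*$. Let $f(y)$ be the probability of the world that has the observed cells of $\omega$ and the 2-tables $y$. Let $x$ be the configuration of $\omega$. Then $f(x)=p(\omega)$ and $\|f\|_1=\sum_y|f(y)|\le1$.

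For slots $a,b$ of different dyads, the *swap* $s_{ab}$ is the permutation of slots that exchanges $a$ with $b$ and $a^*$ with $b^*$. It acts on configurations by moving their entries.

A *pattern* is a pair $\pi=(\sigma,S)$. Here $\sigma$ assigns one of the $q$ cells to each element, consistently with the observed cells of $\omega$, and $S$ is a set of at most $k$ dyads. The set $\Pi$ of patterns is nonempty, and $|\Pi|\le q^n(M+1)^k=e^{O(D)}$.

If $\{u,v\}\notin S$, the pattern gives the slot $(u,v)$ the *label* $(\sigma(u),\sigma(v))$. Other slots have no label. The pattern *matches* two slots of different dyads if they have labels and the labels are equal. We bound the number of labels by $K=2q^2$. The factor 2 will be needed in Section 6.

**Lemma 1.** *We can write $f=\sum_{\pi\in\Pi}f_\pi$, where $f_\pi\circ s_{ab}=f_\pi$ whenever $\pi$ matches $a$ and $b$.*

*Proof.* Let $f_{(\sigma,S)}$ collect the terms of (3) in which the cells are given by $\sigma$ and the dyads carrying a true sparse atom are exactly those in $S$. Suppose that the pattern matches $a$ and $b$. Exchange the values of all binary atoms, observed and hidden, between these two slots. This preserves the cells and the sparse predicates, so it preserves membership in $\Omega'$. It also preserves $\mathbf N(\Psi,\cdot)$, because it only exchanges the truth values of the groundings on the two dyads. It is therefore a weight-preserving bijection between the terms of $f_\pi(y)$ and those of $f_\pi(s_{ab}y)$. ∎

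### 4.2 THE CONSENSUS GRAPH

Let $X=(\mathcal S,F)$, where $\mathcal S\subseteq\Pi$ is nonempty and $F$ is a set of dyads. A dyad is *inactive* if it lies in $F$, or if it lies in $S$ for more than a $1/(4K)$ fraction of the patterns $(\sigma,S)\in\mathcal S$. There are at most $|F|+4Kk$ inactive dyads. The other dyads and their slots are *active*.

Put $\delta=1/(2K^2)$ and $\kappa=27K^2$. The *consensus graph* $G_X$ has the active slots as vertices. Two slots are adjacent if at least a $\delta$ fraction of $\mathcal S$ matches them.

**Lemma 2.** *The graph $G_X$ has at most $2K$ components. There is a set $W_X$ of at most $4K^2$ active dyads with the following property. If $a,b$ lie in the same component and belong to different dyads outside $W_X$, then $s_{ab}$ is a product of at most $\kappa$ swaps along edges of $G_X$. These swaps involve only $W_X$ and the dyads of $a$ and $b$.*

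*Proof.* Take $K+1$ slots from different active dyads. A fraction at least $1-(K+1)/(4K)\ge1/2$ of $\mathcal S$ labels all of them, and each such pattern matches two of them. Some two are therefore matched by a fraction at least $1/(K(K+1))\ge\delta$, so they are adjacent.

A dyad has two slots, so every independent set has size at most $2K$. Hence there are at most $2K$ components, and every shortest path has at most $4K$ vertices.

Choose a maximal independent set $A$ subject to its slots belonging to different dyads. Then $|A|\le K$. Every active slot whose dyad has no slot in $A$ is adjacent to a member of $A$. In each component that meets $A$, choose a root $o\in A$ and shortest paths to $o$ from the other members of $A$ in that component. Let $W_X$ consist of the dyads of $A$ and of these paths.

Let $a$ be an active slot outside $W_X$, adjacent to $c\in A$. The product $\gamma$ of the swaps along the path from $c$ to $o$ sends $c$ to $o$, fixes $a$ and commutes with reversal. Thus $s_{ao}=\gamma s_{ac}\gamma^{-1}$, a product of at most $8K+1$ swaps along edges. Finally, $s_{ab}=s_{ao}s_{bo}s_{ao}$. ∎

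Fix one such set $W_X$ for each $X$. A *successor* of $X=(\mathcal S,F)$ is a pair $(\mathcal S',F')$ obtained as follows. We choose an edge of $G_X$ and delete from $\mathcal S$ the patterns that match its endpoints, requiring that some pattern remains. We add to $F$ the set $W_X$ and two dyads.

A *chain* is a sequence $X_0,\dots,X_j$ in which $X_0=(\Pi,\emptyset)$ and each later term is a successor of the previous one. A *state* is a term of a chain. Each step multiplies $|\mathcal S|$ by at most $1-\delta$, so

$$j\le d:=\lfloor\delta^{-1}\ln|\Pi|\rfloor=O(D).$$

A state has at most $n^8$ successors, so there are $e^{O(DL)}$ chains. Every state has at most $\kappa d+4Kk=O(D)$ inactive dyads.

### 4.3 CONTROLLING CANCELLATION

Let $a_1,\dots,a_M$ be any list containing exactly one slot of each dyad. Given a state $X$ and an interval $I\subseteq\{1,\dots,M\}$, take the slots $a_i$, $i\in I$, that are active and outside $W_X$. Group them by their components in $G_X$. We call the groups the *urns* of $(X,I)$.

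A *run* is a chain $X_0,\dots,X_j$ together with a partition of $\{1,\dots,M\}$ into consecutive, possibly empty, intervals $I_0,\dots,I_j$. Its urns are those of $(X_0,I_0),\dots,(X_j,I_j)$. Its *orbit* is the set of configurations obtained from $x$ by permuting entries within urns.

**Lemma 3.** *For every list $a_1,\dots,a_M$, there is a run whose orbit $\mathcal O$ satisfies $f(x)\le e^{O(DL)}/|\mathcal O|$.*

*Proof.* Let $V(\mathcal S,F)$ be the space of sums $\sum_{\pi\in\mathcal S}g_\pi$ in which $g_\pi\circ s_{ab}=g_\pi$ whenever $\pi$ matches $a,b$ and neither dyad lies in $F$. In particular $V(\emptyset,F)=\{0\}$. By Lemma 1, $f\in V(\Pi,\emptyset)$.

Let $X=(\mathcal S,F)$ be a state, let $g\in V(\mathcal S,F)$, and let $0\le t\le M$. We describe how to *expand $g$ from position $t$*.

For $i\ge t$, let $T_i$ be the operator that averages a function over all permutations within the urns of $(X,\{t+1,\dots,i\})$. Thus $T_t$ is the identity. If $a_i$ lies in no urn, then $T_i=T_{i-1}$. Otherwise, the coset decomposition of the symmetric group gives

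$$T_ig=\operatorname*{avg}_b\,T_{i-1}(g\circ s_{a_ib}),$$

where $b$ ranges over the current urn of $a_i$ and $s_{a_ia_i}$ is the identity. Telescoping yields

$$g=T_Mg+\sum_i\operatorname*{avg}_b\,T_{i-1}\big(g-g\circ s_{a_ib}\big).\tag{4}$$

For $b\ne a_i$, write $s_{a_ib}=s_l\cdots s_1$ as in Lemma 2. Then

$$g-g\circ s_{a_ib}=\sum_{\nu=1}^l\,(g-g\circ s_\nu)\circ s_{\nu-1}\cdots s_1.\tag{5}$$

Let $g'$ be the $\nu$-th summand. Clearly $\|g'\|_1\le2\|g\|_1$. Let $\mathcal S'$ consist of the patterns in $\mathcal S$ that do not match the edge defining $s_\nu$. Let $F'$ consist of $F$, $W_X$ and the dyads of $a_i$ and $b$.

We claim that $g'\in V(\mathcal S',F')$. The slots of $s_\nu$ are active, so $g_\pi-g_\pi\circ s_\nu=0$ for every $\pi\in\mathcal S\setminus\mathcal S'$. The remaining terms keep the required invariances, because swaps outside $F'$ commute with $s_1,\dots,s_l$. This proves the claim. Thus either $g'=0$, or $(\mathcal S',F')$ is a successor of $X$. In the second case we expand $g'$ from position $i-1$.

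Start by expanding $f$ from position $0$. Each expansion makes at most $\kappa M^2$ recursive calls, and the depth is at most $d$. We obtain $f$ as a sum of $e^{O(DL)}$ terms

$$c\cdot T^{(0)}T^{(1)}\cdots T^{(j)}g,\qquad 0\le c\le1,\quad\|g\|_1\le2^d,$$

where $T^{(\nu)}$ averages within the urns of $(X_\nu,I_\nu)$ for some run. These operators act on disjoint sets of dyads. The value of the term at $x$ is therefore $c$ times the average of $g$ over the orbit $\mathcal O$ of that run. Its modulus is at most $2^d/|\mathcal O|$. Choose the run with the smallest orbit. ∎

### 4.4 CHOOSING THE LIST AT RANDOM

A run may use a different grouping of the slots in each interval, so it can overfit $x$. A random list limits this effect.

Let $\Theta$ be the set of distributions on $\Sigma$ of the form $\theta(s)=(c_s+1)/(c+m)$, where the $c_s$ are nonnegative integers with sum $c\le M$. Then $|\Theta|=e^{O(L)}$, and all these probabilities are at least $e^{-L}$.

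A *predictor* $Q$ is a state $X$ together with a distribution $\theta_C\in\Theta$ for each component $C$ of $G_X$. Put $Q(a)=\theta_C(x(a))$ for $a\in C$, and $Q(a)=1$ for inactive $a$. For a dyad $e$ with slots $a,a^*$, put $\bar Q(e)=\frac12(Q(a)+Q(a^*))$. Define

$$A_1=\max_Q\sum_e\ln\bar Q(e),\qquad A_2=\max_{Q,Q'}\sum_e\ln\frac{\bar Q(e)+\bar Q'(e)}2 .$$

**Lemma 4.** *For every $\varepsilon\in(0,1]$,*
$$\ln f(x)\le(1-\varepsilon)A_1+\varepsilon A_2+O(DL^2/\varepsilon).$$

*Proof.* Give each dyad $e$ a uniformly random time $t(e)\in\{1,\dots,M^2\}$ and a uniformly random slot $a(e)$, all independently.

A *schedule* consists of a chain, a predictor for each of its states, and a partition of $\{1,\dots,M^2\}$ into consecutive intervals, one for each state. Write $Q^t$ for the predictor whose interval contains $t$. The number $N_{\rm s}$ of schedules is $e^{O(DL)}$, and the set of schedules does not depend on the random choices. The *score* of a schedule is

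$$\Xi=\prod_eQ^{t(e)}(a(e)).$$

*Step 1: scores bound $f(x)$.* Suppose that the times are distinct. List the slots $a(e)$ by time and take the run from Lemma 3. Consider a nonempty urn of size $c$ in which $x$ has $c_s$ entries equal to $s$. Choose $\theta(s)=(c_s+1)/(c+m)$ for its component. Since $c_s/c\le(1+m/c)\theta(s)$, inequality (2) gives

$$\frac{\prod_sc_s!}{c!}\le\exp(m)\,(M+1)^m\prod_s\theta(s)^{c_s}.$$

The product of the left-hand sides over all urns is $1/|\mathcal O|$, and there are at most $2K(d+1)$ urns. Choose the remaining distributions arbitrarily, and convert the intervals of the run into time intervals. This defines a schedule.

A dyad in no urn is either inactive at its time or belongs to the current set $W_X$. Dyads of the first kind contribute $1$ to the score. There are $O(D)$ dyads of the second kind, each contributing at least $e^{-L}$. Hence

$$f(x)\le e^{O(DL)}\max_{\text{schedules}}\Xi.\tag{6}$$

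*Step 2: a moment bound.* Put $\beta=\varepsilon/(2L+4)$. Fix a schedule and a dyad $e$. Let $t,t'$ be independent uniform times, and set $Y=\ln\bar Q^t(e)$ and $Y'=\ln\bar Q^{t'}(e)$. Both lie in $[-L,0]$. Using concavity of $z^\beta$, and then $\exp z\le1+z+z^2$ for $|z|\le1$, we get

$$\ln\mathbb E\big[Q^{t(e)}(a(e))^\beta\big]\le\ln\mathbb E\exp(\beta Y)\le\beta\,\mathbb EY+\beta^2\operatorname{Var}Y.\tag{7}$$

For $z\ge0$ we have $\tanh z\ge z/(1+z)$. Integrating gives $\ln\cosh z\ge z^2/(2+L)$ for $|z|\le L/2$. Therefore

$$\mathbb E\ln\frac{\bar Q^t(e)+\bar Q^{t'}(e)}2=\mathbb EY+\mathbb E\ln\cosh\frac{Y-Y'}2\ \ge\ \mathbb EY+\frac{\operatorname{Var}Y}{2L+4}.$$

So the right-hand side of (7) is at most

$$\beta\Big[(1-\varepsilon)\,\mathbb E\ln\bar Q^t(e)+\varepsilon\,\mathbb E\ln\frac{\bar Q^t(e)+\bar Q^{t'}(e)}2\Big].$$

Sum over $e$ and use independence of the dyads. This gives $\mathbb E\,\Xi^\beta\le\exp(\beta A)$, where $A=(1-\varepsilon)A_1+\varepsilon A_2$.

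*Step 3: a good outcome exists.* By Markov's inequality, with probability at least $1/2$ the sum of $\Xi^\beta$ over all schedules is at most $2N_{\rm s}\exp(\beta A)$. Two times coincide with probability at most $\binom M2/M^2<1/2$. So there is an outcome with distinct times in which every schedule satisfies

$$\ln\Xi\le A+\beta^{-1}\ln(2N_{\rm s})=A+O(DL^2/\varepsilon).$$

Now apply (6). ∎

### 4.5 FROM CONSENSUS TO BLOCKS

The components of a consensus graph are sets of slots. We now show that, with few exceptions, they are determined by a partition of the *elements* into $q$ blocks.

Fix a state $(\mathcal S,F)$. Let $\deg(u)$ be the number of inactive dyads containing $u$, so that $\sum_u\deg(u)=O(D)$. Call distinct elements $u,u'$ *close* if $\sigma(u)=\sigma(u')$ for at least a $1/q^2$ fraction of $\mathcal S$. We need three facts.

- **(C1)** Among any $q+1$ elements, two are close. Indeed, every pattern gives two of them the same cell, and $\binom{q+1}2\le q^2$.
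- **(C2)** Close elements have the same observed cell in $\omega$.
- **(C3)** Suppose that $u,u'$ are close, $w\notin\{u,u'\}$, and the dyads $\{u,w\}$ and $\{u',w\}$ are active. Then $(u,w)$ is adjacent to $(u',w)$, and $(w,u)$ is adjacent to $(w,u')$. Indeed, the fraction of patterns matching them is at least $1/q^2-2/(4K)\ge\delta$.

For a block model $P$, let $P(e)$ be the probability that $P$ gives to the 2-table of $\omega$ on the dyad $e$.

**Lemma 5.** *For every predictor $Q$ there is a $q$-block model $P$ with the observed cells of $\omega$ such that $P(e)\ge\exp(-L)$ for all dyads, and $P(e)=\bar Q(e)$ for all but $O(D)$ dyads.*

*Proof.* Scan the elements in order of increasing $\deg$. If $u$ is close to an earlier representative, let $\tau(u)$ be one such representative. Otherwise make $u$ a representative and put $\tau(u)=u$. By (C1) there are at most $q$ representatives. By (C2) the observed cell is constant on each block of $\tau$. Also $\deg(\tau(u))\le\deg(u)$.

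Let $\lambda(u,w)$ be the component of the slot $(u,w)$, and put $\lambda(u,w)=\bot$ if the slot is inactive or $u=w$. By (C3), for each $u$ the equality $\lambda(u,w)=\lambda(\tau(u),w)$ fails for at most $2+2\deg(u)$ values of $w$. In total it fails in at most $b$ positions, where $b=\sum_u(2+2\deg(u))=O(D)$. The same bound holds for the equality $\lambda(u,w)=\lambda(u,\tau(w))$.

Consider blocks $U,U'$. On $U\times U'$, the value $\lambda(\tau(u),w)$ is a function $\phi(w)$ of $w$ alone, and $\lambda(u,\tau(w))$ is a function $\psi(u)$ of $u$ alone. Let $z_{UU'}$ count the positions where these differ. The numbers $z_{UU'}$ sum to at most $2b$.

By averaging, some $u_0\in U$ has $\phi(w)\ne\psi(u_0)$ for at most $z_{UU'}/|U|$ elements $w\in U'$. Put $C_{UU'}=\psi(u_0)$. Then $\phi(w)\ne C_{UU'}$ in at most $z_{UU'}$ positions of $U\times U'$. It follows that $\lambda$ agrees with the constants $C_{UU'}$ outside at most $3b$ positions in total.

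Let $\eta_{UU'}$ be the distribution that $Q$ assigns to $C_{UU'}$, or the uniform distribution if $C_{UU'}=\bot$. Define $P$ by

$$\theta_{UU'}(s)=\tfrac12\big(\eta_{UU'}(s)+\eta_{U'U}(s^*)\big).$$

These distributions satisfy the symmetry condition of Section 2.3, and their values are at least $\exp(-L)$. We have $P(e)=\bar Q(e)$ whenever $e$ is active and neither of its slots is among the $3b$ exceptional positions. ∎

### 4.6 THE MAIN THEOREM

**Theorem 1.** *Let $p$ be a $(q,k)$-model and let $D=n+k\ln n$. For every $\omega$ with $p(\omega)>0$ and every $\varepsilon\in(0,1]$,*

$$\ln p(\omega)\le(1-\varepsilon)\,\ell_q(\omega)+\varepsilon\,\ell_{q^2}(\omega)+O\big(D\ln^2n/\varepsilon\big).\tag{8}$$

*In particular:*

1. *$p(\omega)\le e^{O(D\ln^2n)}B_{q^2}(\omega)$ for every world $\omega$;*
2. *$\mathrm{KL}(p\|B_q)=O(D\ln^2n)$;*
3. *$p(\omega)\le e^{O(n\sqrt D\ln n)}B_q(\omega)$ for every world $\omega$.*

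*The constants depend only on $q$ and the observed vocabulary.*

*Proof.* In Lemma 5, each exceptional dyad changes a log-likelihood by at most $L$. Hence $A_1\le\ell_q(\omega)+O(DL)$. Averaging two $q$-block models dyad by dyad gives a $q^2$-block model, whose blocks are the intersections of their blocks. Hence $A_2\le\ell_{q^2}(\omega)+O(DL)$. Lemma 4 now gives (8).

For item 1, take $\varepsilon=1$ and use (1).

For item 2, take $\varepsilon=1/2$. Then $p(\omega)^2\le e^{O(D\ln^2n)}B_q(\omega)B_{q^2}(\omega)$. Since $B_{q^2}$ sums to one, Jensen's inequality gives

$$\mathrm{KL}(p\|B_q)\le\ln\sum_{\omega:\,p(\omega)>0}\frac{p(\omega)^2}{B_q(\omega)}=O(D\ln^2n).$$

For item 3, note that a world of positive probability has at most $q$ different observed cells. Uniform 2-tables then show that $\ell_q(\omega)\ge-M\ln m$, while $\ell_{q^2}(\omega)\le0$. If $\sqrt D\ln n\le n$, take $\varepsilon=\sqrt D\ln n/n$ in (8) and use (1). Otherwise the claim follows from $p(\omega)\le1\le m^Me^{\ell_q(\omega)}$. ∎

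**Remark 1.** For $k=0$ the error in items 1 and 2 is $O(n\ln^2n)$. By Proposition 1 it cannot be $o(n)$, even if the mixture depends on $p$ and has any fixed number of blocks. For $k=O(n)$ the error is $O(n\ln^3n)$.

**Remark 2.** The theorem applies to learning without any assumption on the data. Suppose that a $(q,k)$-model, including its formulas, is fitted to a database $\omega$. By (8) and Section 2.3, a real-weighted two-variable MLN with $q^2$ cells attains the same log-likelihood up to $O(D\ln^2n)$. Item 1 also gives $\mathrm{KL}(\mu\|B_{q^2})\le\mathrm{KL}(\mu\|p)+O(D\ln^2n)$ for every distribution $\mu$.

## 5 WHAT DO THE SAMPLED WORLDS LOOK LIKE?

We next turn the likelihood bound into a statement about samples.

**Theorem 2.** *Every $(q,k)$-model $p$ can be coupled with a mixture of $q$-block models so that the two worlds have the same observed cells and differ, in expectation, on $O(n\sqrt D\ln n)$ dyads.*

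*Proof.* For $\omega\sim p$, let $\hat P(\omega)\in\mathcal B_q$ attain $\ell_q(\omega)$. Let $c_P$ be the probability that $\hat P=P$. When $c_P>0$, let $p_P$ be $p$ conditioned on this event. By (1) and Theorem 1,

$$\begin{aligned}\sum_Pc_P\,\mathrm{KL}(p_P\|P)&=\mathbb E\big[\ln p(\omega)-\ell_q(\omega)\big]-\sum_Pc_P\ln c_P\\&\le\mathrm{KL}(p\|B_q)+\ln|\mathcal B_q|=O(D\ln^2n).\end{aligned}$$

The distributions $p_P$ and $P$ have the same fixed observed cells, and $P$ is a product over dyads. Couple them by Marton's inequality and average with the weights $c_P$. Concavity of the square root gives the bound. ∎

**Corollary 1.** *Sample a world from a $(q,k)$-model and restrict it to a uniformly random sequence of $j$ distinct elements. The result is within total variation distance $O(j^2\sqrt D\ln n/n)$ of a mixture of stochastic block models with $q$ blocks.*

*Proof.* In the coupling of Theorem 2, each dyad on which the worlds differ is selected with probability $\binom j2/M$. Under a fixed block model, the blocks of the selected elements are sampled without replacement. Sampling them independently changes the distribution by at most $j^2/n$. ∎

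Thus, for fixed $q$ and $k=o(n^2/\ln^3n)$, every limiting marginal distribution is a mixture of stochastic block models with $q$ blocks. The pointwise bound also controls very rare events.

**Example 1.** Let $R$ be the only observed predicate. Fix $q$ and let $k=o(n^2/\ln^3n)$. The supremum, over all $(q,k)$-models, of the probability that $R$ is a strict linear order equals

$$2^{-(1+o(1))\,n^2/(2q)}.$$

To see the upper bound, note that a block model gives the two orientations of a dyad inside a block the same probability, which is at most $1/2$. At least $n^2/(2q)-n/2$ dyads lie inside blocks. Now sum item 3 of Theorem 1 over the $n!$ orders.

For the lower bound, choose blocks uniformly. Orient dyads from lower to higher blocks, and by fair coins inside blocks. Considering one balanced assignment of blocks shows that a linear order has probability at least $q^{-n}2^{-n^2/(2q)}$. So real weights already achieve the optimal exponent.

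## 6 ADDING A LINEAR ORDER

Example 1 shows that cancellation cannot approximate the linear order axiom. That axiom is nevertheless liftable [18], so we treat it separately.

An *ordered $(q,k)$-model* is defined as in Definition 1, except that the formulas may also use the natural order $<$ on $\Delta$. A model with the linear order axiom on an observed predicate has this form after conditioning on the order and renaming the elements.

An *ordered block model* is defined as in Section 2.3, without the condition $\theta_{ji}(s^*)=\theta_{ij}(s)$. With i.i.d. blocks it is a real-weighted two-variable MLN using $<$. Define the mixture $B_r^<$ in the same way as $B_r$. The analogue of (1) holds for it.

**Theorem 3.** *For every $q$ there is an $r$ such that every ordered $(q,k)$-model satisfies $p(\omega)\le e^{O(D\ln^2n)}B_r^<(\omega)$ for all $\omega$.*

*Proof.* Add the truth value of $u<v$ to the label of the slot $(u,v)$. There are at most $2q^2=K$ labels, and Lemmas 1–4 hold with the same proofs. Facts (C1) and (C2) are unchanged. Fact (C3) holds whenever $w$ is larger than both $u$ and $u'$. It remains to replace Lemma 5.

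Fix a predictor $Q$. For $u<w$, let $\lambda(u,w)$ be the pair consisting of the components of $(u,w)$ and $(w,u)$, or $\bot$ if the dyad is inactive. It takes at most $4K^2+1$ values. Define the *level* of $u$ to be $\lfloor\log_2(\deg(u)+1)\rfloor$.

Scan the elements from left to right. If $u$ is close to an earlier representative whose level is at most that of $u$, attach $u$ to it. Otherwise make $u$ a representative, attached to itself. If two representatives are close, the earlier one has strictly higher level.

Direct each close pair of representatives from left to right. By (C1) and the Gallai–Milgram theorem, the representatives split into at most $q$ directed paths. Levels strictly decrease along each path. For the $i$-th path, put $\phi_i(w)=\lambda(v,w)$, where $v$ is the last element of that path before $w$. If there is no such element, put $\phi_i(w)=\bot$.

Let $u$ be attached to $v_1$, let $i(u)$ be the index of the path containing $v_1$, and let that path continue as $v_1<v_2<\cdots$. For $w>u$, apply (C3) first to $u,v_1$ and then along the path up to its last element before $w$. This gives

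$$\lambda(u,w)=\phi_{i(u)}(w)\tag{9}$$

unless $\{u,w\}$ or one of the dyads $\{v_j,w\}$ is inactive. Since the levels decrease and start at or below the level of $u$, the number of exceptional $w$ is at most

$$\deg(u)+\sum_j\deg(v_j)\le5(\deg(u)+1).$$

So (9) fails on $O(D)$ dyads in total.

Define the block of $u$ to be the tuple consisting of its observed cell, $i(u)$, and all the values $\phi_i(u)$. There are at most $r_0=q^2(4K^2+1)^q$ blocks. The right-hand side of (9) depends only on the blocks of $u$ and $w$. When it is a pair $(C,C')$, use the distribution $s\mapsto\frac12(\theta_C(s)+\theta_{C'}(s^*))$ for these blocks. When it is $\bot$, use the uniform distribution.

This ordered $r_0$-block model has the properties stated in Lemma 5. Lemma 4 with $\varepsilon=1$ now proves the theorem with $r=r_0^2$, exactly as in Theorem 1. ∎

## 7 RELATED WORK

The closest work is Kuželka's [10], which introduced $\mathbb C$-MLNs and proved their full expressivity for count distributions. The example in Section 3.1 applies his parity example to each element separately. Buchman and Poole [2] used complex parameters to increase the expressivity of probabilistic logic programs. Loconte et al. [14] showed that subtraction can make exact representations by probabilistic circuits exponentially smaller. These results show what cancellation makes possible. We are not aware of an earlier bound on how much it can improve likelihoods in liftable relational models.

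For real weights, Malhotra and Serafini [15] identified projective two-variable MLNs with relational block models, and Koponen [8] studied the behaviour of MLNs on large domains. Eldan and Gross [5] approximated dense exponential random graphs by mixtures of stochastic block models. These works concern positive Gibbs weights.

Item 1 of Theorem 1 has the form of a *de Finetti reduction* [3, 12], which bounds every permutation-invariant distribution by a multiple of one fixed mixture. For a single pattern, such a bound follows from (2). Here $p$ is a signed sum of exponentially many functions, each invariant under a different group. Signed mixtures also appear in finite versions of de Finetti's theorem [7].

Two ideas in the proof come from learning theory. The depth bound in Lemma 3 follows the halving algorithm [13]. The use of midpoints to absorb a variance term in Lemma 4 follows the convexity argument behind Audibert's star algorithm [1]. The swaps in (4) are those of the Fisher–Yates shuffle.

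## 8 CONCLUSIONS

For quantifier-free, constant-free two-variable MLNs over a fixed vocabulary of unary and binary predicates, we determined the contribution of complex weights up to logarithmic factors. Together with hidden predicates, they can move a distribution $\Omega(n)$ nats away from all mixtures of block models with a fixed number of blocks. They can never move it more than $O(n\ln^2n)$ nats away from $B_q$. Similar upper bounds hold with arbitrary constraints on relations with $O(n)$ true atoms, and with a built-in linear order. Within these classes, a gain of order $n^2$ in log-likelihood over the corresponding block models is impossible.

We do not know whether the logarithmic factors can be removed, or whether $q$ blocks suffice in item 1 of Theorem 1. Liftable axioms on dense relations, such as connectivity and acyclicity [9], also remain open.
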